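\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,natbib}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\sgn}{\operatorname{sgn}}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newtheorem{proposition}{Proposition}[section]
\title{Majority Voting among Probabilistic Scoring Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When proper scoring rules disagree about two forecasts, one may follow the majority. For binary forecasts this is safe: the opposite biases of the logarithmic and spherical rules cancel, and their vote with the Brier score reproduces the Brier score. We show that with three or more outcomes, and for almost every target distribution, the same vote can lead from any imperfect forecast to any forecast whatsoever. We then determine all odd panels of inequivalent, analytic, strictly proper rules whose vote never cycles. One member must be a positive combination of each pair in a pairing of the others, and that member decides every vote. For any other panel and almost every target, an error of size $\varepsilon$ can be amplified to a fixed size, and the least number of votes needed is of order either $\log(1/\varepsilon)$ or $1/\varepsilon$. For density forecasts, four votes of the logarithmic, quadratic and spherical rules reach any forecast, and three do not.
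\end{abstract}

\section{Introduction}
Probabilistic forecasts are often assessed with several strictly proper scoring rules at once. Each rule is minimised in expectation by the target distribution \citep{savage,gneiting}, but the rules need not agree about two imperfect forecasts. A simple way to settle the matter is to count, replacing the current forecast whenever a rival does better on most of the scores. We ask where a succession of such replacements can lead. Scores will be losses, compared by their expectations under a fixed target, so that sampling error plays no part.

There is a reason to expect counting to work. \citet{machete} compared forecasts with equal and opposite errors. In the binary case he found that the logarithmic rule favours the forecast of higher entropy, the spherical rule favours the one of lower entropy, and the Brier score favours neither. He gave counterparts for densities under shape restrictions. The three rules thus look like a well-composed committee, with a neutral member between two opposed ones. Is their joint verdict coherent? If it is not, which committees of scoring rules are?

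\citet{bickel} and \citet{patton} documented disagreements between scoring rules, and \citet{buchweitz} determined the biases of common rules in location, scale and exponential families. \citet{schervish} and \citet{ehm} described when a whole class of rules is unanimous. Voting among evaluation criteria has been studied in machine learning, where \citet{gordienko} found cycles among accuracy and efficiency metrics and tested classical sufficient conditions for their absence. The closest theory is that of spatial voting. \citet{plott} showed that a majority equilibrium requires voters to be paired off around a central one, and \citet{grandmont} obtained transitivity from a similar symmetry. \citet{schofield} derived local cycles from conditions on gradients. \citet{mckelvey} showed that majority paths reach the whole space unless restrictive conditions hold on the boundary of the reachable set, and \citet{feld} bounded the speed of such paths for Euclidean voters. These results do not say which scoring rules meet the restrictive conditions. Proper rules form a very special electorate: they share an ideal point, they are unanimous along every ray from it, and a majority equilibrium always exists.

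This paper gives the exact condition for a vote among analytic scoring rules to be free of cycles, and the exact order of the number of votes needed to amplify a small error when the condition fails (Proposition~\ref{main}). For Machete's three rules we prove more: with at least four outcomes and any non-uniform target, every forecast can be reached from every imperfect one. The same holds for three outcomes with distinct probabilities. We borrow McKelvey's boundary argument, and the form of our condition is Plott's. To our knowledge the characterisation, the two rates and the reachability results are new.

Section~\ref{cat} treats categorical forecasts, beginning with the binary case and ending with general panels. Section~\ref{dens} treats density forecasts, first without and then with the Continuous Ranked Probability Score. Section~\ref{disc} discusses the consequences.

\section{Categorical Forecasts}\label{cat}
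Let $\Delta$ be the set of probability vectors with $m$ positive entries, and let $V=\{v\in\mathbb R^m:\sum_jv_j=0\}$. Derivatives on $\Delta$ are taken along $V$, and $\|\cdot\|$ is the Euclidean norm. Throughout this section a \emph{rule} is a strictly proper scoring rule $S(f,j)$ that is real analytic in $f\in\Delta$. The logarithmic, Brier, spherical and ranked probability scores are examples.

The function $G(f)=-\sum_jf_jS(f,j)$ is strictly convex. Under the target $p\in\Delta$, the expected score of $f$ exceeds that of $p$ by \citep{savage}
\[
D(f)=G(p)-G(f)-G'(f)[p-f].
\]
Hence
\begin{equation}\label{ray}
\frac{\ud}{\ud t}D(p+tv)=t\,G''(p+tv)[v,v],
\end{equation}
and $D$ is strictly increasing along each ray from $p$. Two rules are \emph{equivalent} if $G_1-aG_2$ is affine for some $a>0$, that is, if $S_1(f,j)-aS_2(f,j)$ does not depend on $f$.

A \emph{panel} consists of an odd number $k\ge3$ of pairwise inequivalent rules. We write $f\to g$, and speak of a \emph{revision}, if $D_i(g)<D_i(f)$ for more than half of the rules. We say that $f$ \emph{leads to} $g$ if a chain of one or more revisions runs from $f$ to $g$. A chain from a forecast to itself is a \emph{cycle}. The \emph{standard panel} consists of the logarithmic, Brier and spherical rules.

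\subsection{Binary forecasts}
The following observation combines the single-peakedness argument of \citet{black} with Machete's results.

\begin{proposition}\label{binary}
If $m=2$, no panel has a cycle. For the standard panel, $f\to g$ if and only if the Brier score prefers $g$.
\end{proposition}
\begin{proof}
Identify forecasts with points of $(0,1)$. A revision that stays on one side of $p$ moves towards $p$. Suppose that a chain crosses $p$ by $f\to g$ and next crosses back by $g'\to f'$. Some rule supports both crossings, and for that rule $D(f')<D(g')\le D(g)<D(f)$. Thus the successive forecasts on each side come strictly closer to $p$, and there is no cycle.

Now fix $f\ne g$, with midpoint $c$. For each rule the difference of their expected scores is affine in $p$ and changes sign at a threshold between $f$ and $g$. The Brier threshold is $c$. Propositions 2.1 and 2.6 of \citet{machete} state that, at a target $c\neq1/2$, the logarithmic rule strictly prefers the forecast of higher entropy and the spherical rule strictly prefers the other. Their thresholds therefore lie on opposite sides of $c$. If $c=1/2$, all three thresholds coincide by symmetry. In both cases the median threshold is $c$.
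\end{proof}

\subsection{Barriers to revision}
If a forecast does not lead everywhere, the set that it leads to has a boundary. The next proposition adapts the analysis of this boundary by \citet{mckelvey} to voters with a common ideal point.

\begin{proposition}\label{barrier}
Let $X$ be an open convex subset of a finite-dimensional affine space. Let $D_1,\dots,D_k$, with $k$ odd, be continuous on $X$ and strictly increasing along the rays from $p\in X$. Fix $f\ne p$, let $R$ be the set to which $f$ leads, and put $\Gamma=\overline R\setminus R$, with closure taken in $X$.
\begin{enumerate}
\item[(a)] If $\Gamma$ is empty, then $R=X$. No revision joins two points of $\Gamma$, and no point of $\Gamma$ lies on a cycle.
\item[(b)] If $g\in\Gamma$, every ray from $p$ sufficiently close to the ray through $g$ meets $\Gamma$ in a prescribed neighbourhood of $g$.
\item[(c)] If $g\in\Gamma$ and $D_i(h)=D_i(g)$ for a majority of the indices, then $h\in\Gamma$.
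\item[(d)] Suppose that $\Gamma$ is nonempty and that no two of the $D_i$ are both constant on a nonempty relatively open subset of $\Gamma$. Then $\Gamma$ is a union of connected components of a level set of one $D_i$.
\end{enumerate}
\end{proposition}
\begin{proof}
The relation $\to$ is open. Consequently $R$ is open, and
\begin{equation}\label{closed}
g\in\overline R\ \text{ and }\ g\to h\quad\Longrightarrow\quad h\in R.
\end{equation}
Since $p\in R$ and $X$ is connected, (a) follows.

By (\ref{closed}), the points before $g\in\Gamma$ on its ray lie in $R$, and the points beyond it lie in $X\setminus\overline R$. Both sets are open, which gives (b).

In (c), we have $g\to h'$ for every $h'$ before $h$ on its ray, so $h\in\overline R$. If $h$ were in $R$, a point $h''$ just beyond it would be in $R$ and would satisfy $h''\to g$, contradicting $g\notin R$.

For (d), note that any two points of $\Gamma$ are tied by some $D_i$, because $k$ is odd. Let $O,O'$ be nonempty open subsets of $\Gamma$. Then $O\times O'$ is covered by the $k$ closed sets $\{(g,h):D_i(g)=D_i(h)\}$, one of which must have an interior point in it. So some $D_i$ takes a single value on the union of a nonempty open subset of $O$ and a nonempty open subset of $O'$. Use this once to find an open set $O$ on which some $D_l$ equals a constant $c$. Use it again with this $O$ and an arbitrary $O'$. By hypothesis the index obtained is again $l$. Thus $D_l=c$ on a dense subset of $\Gamma$, and hence on $\Gamma$. Finally, each ray meets $\{D_l=c\}$ at most once, so (b) shows that the closed set $\Gamma$ is also open in that level set.
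\end{proof}

\subsection{The logarithmic, Brier and spherical rules}
Put $\sigma(f)=\langle p,f\rangle/\|f\|>0$. The logarithmic, Brier and spherical rules rank forecasts as do, respectively,
\[
K(f)=\sum_jp_j\log\frac{p_j}{f_j},\qquad B(f)=\|f-p\|^2,\qquad T(f)=\|p\|^2-\sigma(f)^2 .
\]
Three outcomes already permit a cycle. For $p=(0.6,0.3,0.1)$, each forecast below is revised to the next, and the last to the first.
\[
\begin{array}{c|ccc}
f&K&B&T\\\hline
(0.80,\,0.10,\,0.10)&0.157&0.080&0.050\\
(0.41,\,0.49,\,0.10)&0.081&0.072&0.072\\
(0.60,\,0.12,\,0.28)&0.172&0.065&0.063
\end{array}
\]
How far does the failure extend? Let $u$ be the uniform distribution. If $p=u$, then $B$ and $T$ are increasing functions of $\|f\|$, and the vote follows the Brier score. With four or more outcomes this is the only exception.

\begin{proposition}\label{four}
Let $m\ge4$ and $p\ne u$. Under the standard panel, every $f\ne p$ leads to every $g\in\Delta$.
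\end{proposition}

Before the proof we record three facts, valid for $m\ge3$ and $p\neq u$. Expanding $B$ gives
\begin{equation}\label{BT}
B(f)=T(f)+(\|f\|-\sigma(f))^2 .
\end{equation}
So $T\le B$, with equality exactly when $\langle f-u,f-p\rangle=0$, that is, on the sphere $\Sigma$ with diameter $[u,p]$. Let $\ell$ be the line through $u$ and $p$, and let $\Gamma$ be as in Proposition~\ref{barrier}.
\begin{enumerate}
\item[(F1)] \emph{$B$ is constant on $\Gamma\cap\Sigma$.} Otherwise $B$ and $T$ would support a revision within $\Gamma$.
\item[(F2)] \emph{The gradients of $B$ and $T$ are independent off $\ell\cup\Sigma$.} They are nonzero multiples of $(p-u)-(f-u)$ and $(p-u)-(\sigma(f)/\|f\|)(f-u)$.
\item[(F3)] \emph{$K$ is not constant on any arc of an ellipse.} Write the ellipse as $f(\theta)=c+a\cos\theta+b\sin\theta$. Constancy would make the meromorphic function $\sum_jp_jf_j'(\theta)/f_j(\theta)$ vanish identically. As $\theta\to-\mathrm i\infty$, however, $f_j'/f_j\to\mathrm i$ for every nonconstant $f_j$, and the other terms are zero.
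\end{enumerate}

\begin{proof}[Proof of Proposition~\ref{four}]
Suppose that $\Gamma$ is nonempty. By (F1), the rays from $p$ through $\Gamma\cap(\ell\cup\Sigma)$ make at most three different angles with $u-p$. Proposition~\ref{barrier}(b) therefore supplies a point of $\Gamma$ off $\ell\cup\Sigma$.

Since $\dim V\ge3$, this point can be rotated about $\ell$ along a circle. Rotation preserves $\|f\|$ and $\langle p,f\rangle$, and hence $B$ and $T$. By Proposition~\ref{barrier}(c), an arc of the circle lies in $\Gamma\setminus(\ell\cup\Sigma)$. By (F3), $K$ has nonzero derivative along the arc at some point $h$. Together with (F2), this shows that the three gradients are independent at $h$.

The map $(K,B,T)$ thus takes all values near its value at $h$. For small $\eta>0$, choose $h'$ and $h''$ whose values differ from that at $h$ by $\eta(-1,-1,2)$ and $\eta(1,-2,1)$. Then $h\to h'\to h''\to h$, a local cycle of the kind studied by \citet{schofield}. This contradicts Proposition~\ref{barrier}(a).
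\end{proof}

With three outcomes the gradients are always dependent, so a different argument is needed.

\begin{proposition}\label{three}
Let $m=3$, and let $p_1,p_2,p_3$ be distinct. Under the standard panel, every $f\ne p$ leads to every $g\in\Delta$.
\end{proposition}
\begin{proof}
Each of the three rules has $G''$ positive definite on $V$. By (\ref{ray}), the level sets of $K$, $B$ and $T$ other than $\{p\}$ are regular analytic curves. Those of $K$ are simple closed curves, since $K\to\infty$ at the boundary of $\Delta$.

No two of the scores are constant on a common arc. Indeed, by (\ref{BT}) the values of $B$ and $T$ leave at most four possibilities for $f$. If $B$ or $T$ were constant on an arc of a level curve of $K$, it would be constant on the whole curve. That curve would lie in a conic and so be an ellipse, contrary to (F3).

Suppose that $\Gamma$ is nonempty. By Proposition~\ref{barrier}(b) and (d), it is a union of components of a level curve of one score. Call the other two scores \emph{free}. A local extremum of a free score along $\Gamma$ is strict, by analyticity. By Proposition~\ref{barrier}(a), the other free score has a local extremum of the opposite kind there. Call such a point a \emph{turning point}. All three gradients are parallel at a turning point.

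The only possible turning point on $\ell$ is $u$. To see this, let $g=\lambda p+(1-\lambda)u$ with $\lambda\ne1$. If the gradients of $K$ and $B$ are parallel at $g$, then $p_j/g_j=\alpha+\beta p_j$ for some $\alpha,\beta$. The polynomial
\[
(\alpha+\beta x)\big(\lambda x+(1-\lambda)/3\big)-x
\]
then has three roots and vanishes identically. This gives $\alpha=0$, $\beta\ne0$ and $\lambda=0$. Since $u\in\Sigma$, it follows from (F2) that every turning point lies on $\Sigma$.

If $K$ is constant on $\Gamma$, then $\Gamma$ is compact. The maximum and minimum of $B$ on $\Gamma$ are distinct and both attained on $\Sigma$, contrary to (F1). Hence $K$ is free. It attains its minimum over $\Gamma$ at some $g\in\Sigma$, where the other free score has a strict local maximum. If $T$ were constant on $\Gamma$, we would have $B\ge T=B(g)$ there, a contradiction. So $\Gamma$ lies on a circle $\|f-p\|=\rho$, and $\rho\le\|u-p\|$ because $g\in\Sigma$.

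Let $h$ be the point of this circle on $[p,u]$. We claim that the short arc from $h$ to $g$ lies in $\Delta$. Write it as
\[
p+\rho(e\cos\theta+e'\sin\theta),\qquad 0\le\theta\le\theta_0<\pi/2,
\]
with $e=(u-p)/\|u-p\|$ and $e'$ a unit vector of $V$ orthogonal to $e$. As $\rho=\|u-p\|\cos\theta_0$, the arc lies in the disc bounded by $\Sigma$. This disc has radius less than $\frac12\sqrt{2/3}$, and the coordinates of a unit vector in $V$ are at most $\sqrt{2/3}$ in modulus. If $p_j\ge1/3$, the $j$th coordinate on the disc therefore exceeds $(p_j+1/3)/2-1/3\ge0$. If $p_j<1/3$, then $e_j>0$. Along the arc the $j$th coordinate then either stays above $p_j$ (if $e_j'\ge0$) or decreases to $g_j>0$ (if $e'_j<0$). This proves the claim, and so $h\in\Gamma$.

Since $T$ is invariant under reflection in $\ell$, the point $h$ is a turning point. Hence $h=u$. Near $u$ we may parametrise $\Gamma$ by
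\[
f(\theta)=u+w\sin\theta+(p-u)(1-\cos\theta),\qquad w=\tfrac1{\sqrt3}(p_2-p_3,\ p_3-p_1,\ p_1-p_2).
\]
The function $T(f(\theta))$ is even, analytic, nonconstant and at most $\rho^2=T(u)$. It is therefore strictly decreasing in $|\theta|$ near zero. Proposition~\ref{barrier}(a) gives $K(f(\mp\theta'))\ge K(f(\pm\theta))$ for small $0<\theta<\theta'$. Letting $\theta'\downarrow\theta$ shows that $K(f(\theta))$ is even. But $\langle p,w\rangle=0$, and Taylor expansion gives
\begin{align*}
K(f(\theta))-K(f(-\theta))&=\Big(9\sum_jp_j^2w_j-18\sum_jp_jw_j^3\Big)\theta^3+O(\theta^5)\\
&=-5\sqrt3\,(p_1-p_2)(p_2-p_3)(p_3-p_1)\,\theta^3+O(\theta^5).
\end{align*}
The leading coefficient is nonzero. Thus $\Gamma$ is empty.
\end{proof}

The hypothesis cannot be weakened to $p\ne u$. Take $p=(a,b,b)$ with $a<b$, so that $B$ and $T$ are uniquely maximised at the vertex $(1,0,0)$. Suppose that $f\to g$, with $g$ near this vertex and $B(g)\ge B(f)$. Then $K$ and $T$ support the revision, so $f$ is also near the vertex. By (\ref{BT}), both $\sigma$ and the norm are larger at $g$ than at $f$, and hence $\langle p,g\rangle>\langle p,f\rangle$. Thus $g_1<f_1$, and the identity $2f_2f_3=f_1^2+(1-f_1)^2-\|f\|^2$ gives $g_2g_3<f_2f_3$. So $K(g)>K(f)$, a contradiction. A sufficiently high superlevel set of $B$ therefore cannot be entered from outside.

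\subsection{General panels}
Would a different or larger panel do better? Call an odd family of vectors $(X_i)$ \emph{balanced} if one member, the \emph{centre} $X_0$, can be set aside and the rest split into pairs $\{i,j\}$ such that
\[
X_0=aX_i+bX_j,\qquad a,b>0,
\]
with $a,b$ depending on the pair. A panel is balanced if its functions $G_i$ are balanced modulo affine functions. Equivalently, $S_0=aS_i+bS_j$ for each pair, up to a term depending only on the outcome.

Write $H_i=G_i''(p)$ and $C_i=G_i'''(p)$. Let $N(f,g)$ be the least number of revisions from $f$ to $g$. The symbol $\asymp$ means that a ratio is bounded above and below by positive constants.

\begin{proposition}\label{main}
Let $m\ge3$. A panel is free of cycles for all targets if and only if it is balanced. More precisely:
\begin{enumerate}
\item[(a)] If the panel is balanced, then $f\to g$ if and only if its centre prefers $g$.
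\item[(b)] If it is not balanced, the following holds for every $p$ outside a closed null subset of $\Delta$. Every neighbourhood of $p$ contains a cycle of three forecasts. There is a neighbourhood $U$ of $p$ such that every $f\ne p$ leads to every $g\in U$. For fixed $g\in U\setminus\{p\}$, as $\varepsilon=\|f-p\|\to0$,
\[
N(f,g)\asymp
\begin{cases}
\log(1/\varepsilon)&\text{if the family $(H_i)$ is not balanced,}\\
1/\varepsilon&\text{if the family $(H_i)$ is balanced.}
\end{cases}
\]
\end{enumerate}
\end{proposition}

The proof rests on a refinement of Machete's comparison of opposite errors. Put $Q_i(v)=H_i[v,v]$. Integrating (\ref{ray}) gives
\begin{equation}\label{taylor}
D_i(p+v)=\tfrac12Q_i(v)+\tfrac13C_i[v,v,v]+O(\|v\|^4),
\end{equation}
and hence
\begin{equation}\label{pm}
D_i(p+tv)-D_i(p-tv+t^2z)=t^3A_i(v,z)+O(t^4),
\end{equation}
where $A_i(v,z)=H_i[v,z]+\tfrac23C_i[v,v,v]$. Machete's comparison is the case $z=0$. We use $z$ to make one rule indifferent, and then count the votes of the others. The next two propositions show that an even split forces a pairing. Call $p$ \emph{regular} if the $H_i$ are positive definite and no two are proportional.

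\begin{proposition}\label{pair}
Let $m\ge3$, let $p$ be regular, and let $I$ be a set of indices not containing $0$. Suppose that $\sum_{i\in I}\sgn H_i[v,w]=0$ whenever $H_0[v,w]=0$ and no term of the sum vanishes. Then $I$ splits into pairs $\{i,j\}$ with $H_0=aH_i+bH_j$ and $a,b>0$.
\end{proposition}
\begin{proof}
We first find a plane $E\subseteq V$ on which every pair $H_0,H_i$, and every linearly independent triple $H_0,H_i,H_j$, remains independent. We may assume $\dim V\ge3$. Each requirement is the nonvanishing of a polynomial in two vectors spanning $E$, so it suffices to meet them one at a time. For a pair, take two vectors at which $Q_i/Q_0$ differs.

For a triple, choose $\lambda$ so that $Y=H_i-\lambda H_0$ is nondegenerate and indefinite. Choose $v\ne0$ with $Y[v,v]=0$, and $\mu$ so that $Z=H_j-\mu H_0$ has $Z[v,v]=0$. A relation among $H_0,Y,Z$ on a plane through $v$ cannot involve $H_0$. If there were a relation on every such plane, then
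\[
Y[v,w]\,Z[w,w]=Z[v,w]\,Y[w,w]\qquad\text{for all }w\in V.
\]
The polynomial $Y[w,w]$ is irreducible, having rank at least three, and $Y[v,w]$ is a nonzero linear form. So $Z$ would be a multiple of $Y$, contradicting independence.

Take an $H_0$-orthonormal basis $e,e'$ of $E$, and put $v=e\cos\theta+e'\sin\theta$ and $w=-e\sin\theta+e'\cos\theta$. Then $H_0[v,w]=0$, and
\[
s_i(\theta):=H_i[v,w]=H_i[e,e']\cos2\theta+\tfrac12\big(Q_i(e')-Q_i(e)\big)\sin2\theta
\]
is a nonzero sinusoid for each $i\in I$. Group these sinusoids by proportionality. Passing a zero of one group reverses all its signs and no others, so the signs within each group sum to zero. Each group therefore splits into pairs with $s_i+\nu s_j=0$ for some $\nu>0$. For such a pair, $H_i+\nu H_j$ is a multiple of $H_0$ on $E$, necessarily a positive one. By the choice of $E$, the three forms are dependent on $V$. Their relation on $E$ is unique up to scale, so the same relation holds on $V$.
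\end{proof}

\begin{proposition}\label{jets}
Let $m\ge3$ and let $p$ be regular. Suppose that $\sum_{i\ne0}\sgn A_i(v,z)=0$ whenever $A_0(v,z)=0$ and no term of the sum vanishes. Then the family $\big((H_i,C_i)\big)$ is balanced.
\end{proposition}
\begin{proof}
The $A_i(v,\cdot)$ are affine functions on $V$, with coefficients polynomial in $v$. Call $v$ generic if every subfamily of these functions, and every subfamily of their linear parts, has the largest rank that it attains for any $v$. Generic vectors form a dense open set.

For generic $v$ and $i\neq0$, the linear forms $H_0[v,\cdot]$ and $H_i[v,\cdot]$ are independent, because $H_0$ and $H_i$ are not proportional. So $A_i(v,\cdot)$ is nonconstant on the hyperplane $\Pi=\{z:A_0(v,z)=0\}$. Group together the indices whose functions are proportional on $\Pi$. Two indices $i,j$ are in the same group exactly when $A_0(v,\cdot),A_i(v,\cdot),A_j(v,\cdot)$ are dependent, so the grouping is the same for all generic $v$.

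Different groups vanish on different hyperplanes of $\Pi$, which are points if $m=3$. Crossing one of these away from the others shows that the signs in each group $I$ sum to zero. Replace $z$ by $z+tw$, where $H_0[v,w]=0$, and let $t\to\infty$. This gives the hypothesis of Proposition~\ref{pair} for $I$ and generic $v$. It follows for all $v\ne0$ on approximating $v$ by generic vectors $v'$ and replacing $w$ by $w-H_0[v',w]v'/Q_0(v')$.

Thus each group splits into pairs with $H_0=aH_i+bH_j$ and $a,b>0$. For generic $v$, the relation among $A_0,A_i,A_j$ must be the one satisfied by their linear parts, which is unique up to scale. Its constant term gives $C_0[v,v,v]=aC_i[v,v,v]+bC_j[v,v,v]$. By continuity and polarisation, $C_0=aC_i+bC_j$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{main}]
In a balanced panel, $D_0=aD_i+bD_j$ for each pair. If the centre prefers $g$, so does a member of each pair, and these rules form a majority. Conversely, a majority contains the centre or both members of a pair, and in either case the centre prefers $g$. This proves (a). Suppose now that the panel is not balanced.

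\emph{Step 1: the exceptional targets.} We discard the zero sets of finitely many analytic functions, none identically zero. Their union is closed and null.

The map $G_i'$ is injective, so by the constant rank theorem $\det G_i''$ is not identically zero. If $G_i''$ and $G_j''$ were everywhere dependent, we would have $G_j''=\lambda G_i''$ on a ball where both are positive definite, with $\lambda$ analytic. Symmetry of third derivatives gives $\lambda'[z]v=\lambda'[v]z$ for all $v,z\in V$. As $\dim V\ge2$, the function $\lambda$ is constant. By analytic continuation the two rules would be equivalent. We may therefore discard all irregular targets.

For each triple of rules, we also discard the targets at which its three vectors $(H_i,C_i)$ are dependent, unless they are dependent throughout $\Delta$. We claim that $\big((H_i,C_i)\big)$ is not balanced at any remaining target $p$. If it were, the dependence between the centre and each pair would hold throughout $\Delta$. Since $G_i''$ and $G_j''$ are independent near $p$, we would have there
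\[
G_0''=aG_i''+bG_j'',\qquad G_0'''=aG_i'''+bG_j''',
\]
with positive analytic functions $a,b$. Differentiating the first identity and subtracting the second gives $a'[z]G_i''+b'[z]G_j''=0$ for all $z$. So $a$ and $b$ are constant, and $G_0-aG_i-bG_j$ is affine near $p$, hence on $\Delta$. The panel would be balanced, which proves the claim. Fix a remaining target $p$.

\emph{Step 2: amplification when $(H_i)$ is not balanced.} Apply Proposition~\ref{barrier} to the functions $Q_i$ on $X=V$, starting from any $x\neq0$. Suppose that $\Gamma$ is nonempty. Two of the $Q_i$ that were constant on an open piece of $\Gamma$ would be proportional on an open cone, contrary to regularity. So, after relabelling, $\Gamma$ is an ellipsoid $\{Q_0=c\}$.

If $v,w\in\Gamma$ and $H_0[v,w]=0$, then $v\cos\theta+w\sin\theta\in\Gamma$. For small $\theta>0$, the change in $Q_i$ from $v$ to this point has the sign of $H_i[v,w]$ whenever the latter is nonzero. There is no majority in either direction, so the hypothesis of Proposition~\ref{pair} holds for the set of all indices other than $0$. This makes $(H_i)$ balanced, a contradiction.

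Hence $\Gamma$ is empty, and the vote of the $Q_i$ leads from $x$ to $2x$ in some number $M$ of steps. Scale this chain by $t$ and use (\ref{taylor}). For some $t_0>0$ and all $0<t\le t_0$, the panel leads from $p+tx$ to $p+2tx$ in $M$ revisions.

\emph{Step 3: amplification when $(H_i)$ is balanced.} Label its centre $0$. By Step 1 and Proposition~\ref{jets}, there are $x\ne0$ and $z$ such that $A_0(x,z)=0$, while the other $A_i(x,z)$ are nonzero and unequally divided in sign. Since $A_i(-x,z)=-A_i(x,z)$, we may assume that at least $(k+1)/2$ of them are positive. Replace $z$ by $z-2\kappa x$, with $\kappa>0$ so small that these remain positive. Now $A_0(x,z)=-2\kappa Q_0(x)$.

Put $h=p-tx+t^2z$ and $t'=t+\kappa t^2$. By (\ref{pm}), $p+tx\to h$ for small $t>0$. By (\ref{taylor}) and (\ref{pm}),
\[
D_0(h)-D_0(p+t'x)=\kappa Q_0(x)t^3+O(t^4)>0.
\]
By regularity we can fix $y$ with $Q_0(y)=Q_0(x)$ and $Q_i(y)\ne Q_i(x)$ for all $i\ne0$. In each pair of the balanced family $(H_i)$, exactly one member has $Q_i(y)<Q_i(x)$. Choose $\tau>0$ so that $D_0(p+\tau y)$ lies strictly between $D_0(p+t'x)$ and $D_0(h)$. Then $\tau/t\to1$ as $t\to0$. For some $t_0>0$ and all $0<t\le t_0$, we therefore have
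\[
p+tx\ \to\ h\ \to\ p+\tau y\ \to\ p+t'x,
\]
each of the last two revisions being supported by rule $0$ and one member of each pair. Such a round lowers $1/t$ by at least $\kappa/(1+\kappa t_0)$.

\emph{Step 4: upper bounds and short cycles.} In either case let
\[
U=\{g\in\Delta: D_i(g)<D_i(p+t_0x)\text{ for all }i\}.
\]
Any $f\ne p$ is unanimously revised to $p+tx$ for some $t\in(0,t_0]$, and by (\ref{taylor}) we can take $t\asymp\varepsilon$. After $O(\log(1/\varepsilon))$ rounds of Step 2, or $O(1/\varepsilon)$ rounds of Step 3, we have $t>t_0$. One more revision reaches any $g\in U$.

A single round stays within $O(t)$ of $p$, and a unanimous revision back along the ray closes it into a cycle. Perturb the members of this cycle along their rays until no rule ties any two. They then form a tournament containing a cycle. A shortest cycle in a tournament has length three, since any chord of a longer one yields a shorter one.

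\emph{Step 5: lower bounds.} Every $D_i(h)$ is comparable to $\|h-p\|^2$ near $p$, and is bounded away from zero outside any neighbourhood of $p$. So there are $c>1$ and $0<\delta<\|g-p\|$ such that $\|h-p\|<\delta$ and $h\to h'$ imply $\|h'-p\|\le c\|h-p\|$. A chain from $f$ to $g$ must leave the ball of radius $\delta$, which takes at least $\log(\delta/\varepsilon)/\log c$ revisions.

If $(H_i)$ is balanced, then $D_0(h)=aD_i(h)+bD_j(h)+O(\|h-p\|^3)$ for each pair. Every revision is supported by rule $0$ or by both members of a pair. For small $\delta$, a revision $h\to h'$ starting in the ball thus satisfies $D_0(h')\le D_0(h)+c'D_0(h)^{3/2}$ for a constant $c'$. It follows that
\[
D_0(h')^{-1/2}\ge D_0(h)^{-1/2}-c'/2 .
\]
The quantity $D_0^{-1/2}$ starts at order $1/\varepsilon$ and is bounded outside the ball. This gives the remaining lower bound.
\end{proof}

Both rates occur for every $m\ge3$. For the standard panel, dependence of the $H_i$ at a regular target would mean that $\sum_jv_j^2/p_j=\alpha\|v\|^2+\beta\langle p,v\rangle^2$ on $V$. Suppose that $p_1,p_2,p_3$ are distinct. Evaluating at $(1,-1,0,\dots)$ and $(1,0,-1,\dots)$ and subtracting gives $1/(p_2p_3)=\beta(2p_1-p_2-p_3)$. Summing over cyclic permutations equates a positive number with zero. So the standard panel has the logarithmic rate at almost every target.

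For the other rate, take $G(f)=\|f\|$, $\|f\|^2$ and $\|f\|^4$, the first two being the spherical and Brier rules. Their Hessians lie in the span of $\|v\|^2$ and $\langle p,v\rangle^2$, and so are balanced at every regular target. The panel is not balanced, since a combination of these functions that is affine on $\Delta$ is constant by symmetry, and hence trivial. Here the drift away from the target comes entirely from the third-order asymmetry (\ref{pm}).

\section{Density Forecasts}\label{dens}
For densities on the real line, the number of revisions needed no longer grows as the initial error shrinks. Let the target $p$ be any square-integrable density with finite mean. A \emph{forecast} is a square-integrable density $f$ with finite mean and
\[
K(f)=\int p\log(p/f)\,\ud x<\infty.
\]
Define $B$, $\sigma$ and $T$ as before, using the $L^2$ inner product, so that (\ref{BT}) holds and $T(f)<\|p\|^2$. Put $W(f)=\int(F-P)^2\ud x$, where $F$ and $P$ are the distribution functions. The logarithmic, quadratic and spherical rules and the Continuous Ranked Probability Score (CRPS) rank forecasts as $K$, $B$, $T$ and $W$ do.

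We shall use the fact that $K$ and $W$ can be altered with little effect on $B$ and $T$.

\begin{proposition}\label{perturb}
Let $q$ be a forecast, $0<\lambda\le1$ and $\eta,M>0$.
\begin{enumerate}
\item[(a)] Some forecast $h$ has $\|h-\lambda q\|<\eta$, $K(h)>M$ and $W(h)>M$.
\item[(b)] Some forecast $h$ has $\|h-q\|<\eta$, $K(h)>M$ and $|W(h)-W(q)|<\eta$.
\end{enumerate}
\end{proposition}
\begin{proof}
Fix a bounded interval $J$ with $\int_Jp>0$. It contains arbitrarily short intervals $E$ with $\int_Ep>0$, and then $\int_Eq>0$ also. Multiply $\lambda q$ by $\delta\in(0,1)$ on $E$, and spread the mass $\mu\in(0,1]$ needed to make a density uniformly over a bounded interval $I$ disjoint from $J$. The result $h$ satisfies $h\ge\delta\lambda q$ and is a forecast. Moreover,
\[
\|h-\lambda q\|\le\|q1_E\|+\mu|I|^{-1/2},\qquad K(h)\ge\log(1/\delta)\int_Ep-\log2,
\]
the second by the log-sum inequality and $\int_Eh\le\delta$.

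For (a), take $E$ short, $I$ long and then $\delta$ small. Finally move $I$ far to the right. The distribution function of $h$ is at most $1-\mu$ to the left of $I$, so $W(h)\to\infty$.

For (b), take $\lambda=1$ and fix $I$. Then $\mu\le\int_Eq$. The distribution functions of $h$ and $q$ differ by at most $\mu$, and only on a fixed bounded interval. Take $E$ short and then $\delta$ small.
\end{proof}

\subsection{The logarithmic, quadratic and spherical rules}
\begin{proposition}\label{dens3}
Under the vote of $K$, $B$ and $T$, every forecast $f\ne p$ leads to every forecast $g$ in four revisions. For every target there are such $f$ and $g$ for which fewer do not suffice.
\end{proposition}
\begin{proof}
Write $f^t=p+t(f-p)$. Each of $B$, $T$ and $W$ is strictly increasing in $t\in[0,1]$. The forecasts $q_n=\frac12(p+n1_{[0,1/n]})$ have $\|q_n\|\ge\sqrt n/2$ and, by the Cauchy--Schwarz inequality, $\langle p,q_n\rangle=o(\sqrt n)$. So $B(q_n)\to\infty$ and $T(q_n)\to\|p\|^2$. Note that $B$ and $T$ are continuous on $L^2\setminus\{0\}$, and that $T$ is invariant under scaling.

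Use Proposition~\ref{perturb}(a) to choose $f_3$, $f_2$ and $f_1$, in that order, so that $K$ and $W$ strictly decrease along $f_1,f_2,f_3,g$ and the following hold.
\begin{itemize}
\item Taking $f_3$ near $\lambda q_n$, with $n$ large and then $\lambda$ small, we have $T(f_3)>T(g)$ and $B(f_3)<\|p\|^2$.
\item Taking $f_2$ near $\lambda'p$, with $\lambda'$ small, we have $B(f_2)>B(f_3)$ and $T(f_2)<T(f^{1/2})$.
\item Taking $f_1$ near $f^{1/2}$, we have $T(f_2)<T(f_1)<T(f^{3/4})$ and $B(f_1)<B(f^{3/4})$.
\end{itemize}
With the supporting rules written over the arrows,
\[
f\xrightarrow{B,T}f_1\xrightarrow{K,T}f_2\xrightarrow{K,B}f_3\xrightarrow{K,T}g .
\]

For the lower bound, fix a bounded interval $J$ with $\int_Jp>1/2$. If $T(h_n)\to0$, then $h_n/\|h_n\|\to p/\|p\|$ in $L^2$. Integration over $J$ gives
\[
\|h_n\|=(1+o(1))\,\|p\|\int_Jh_n\Big/\int_Jp .
\]
This has two consequences.
\begin{enumerate}
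\item[(i)] If $T(h_n)\to0$, then eventually $\|h_n\|<2\sigma(h_n)$, that is, $B(h_n)<\|p\|^2$.
\item[(ii)] If in addition $K(h_n)\to0$ or $W(h_n)\to0$, then $B(h_n)\to0$. Indeed $\int_Jh_n\to\int_Jp$, by Pinsker's inequality in the first case, and by monotonicity of distribution functions and continuity of $P$ in the second.
\end{enumerate}
Fix $g$ with $B(g)>\|p\|^2$. All four scores tend to zero along $p+(g-p)/n$. Suppose that each of these forecasts led to $g$ in at most three revisions. Pass to a subsequence on which the length of the chain and the supporters of each revision are fixed. After one revision $B\to0$, either directly or by (ii). Every revision lowers $B$ or $T$, and $T\le B$. So after two revisions $T\to0$, and eventually $B<\|p\|^2$ by (i). A third revision either lowers $B$ or keeps $T\to0$, and again leaves $B<\|p\|^2$ eventually. Thus the chains cannot all reach $g$.
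\end{proof}

\subsection{Adding the Continuous Ranked Probability Score}
One might hope to gain protection by consulting the CRPS as well and demanding three votes out of four. This adds exactly one revision.

\begin{proposition}
Suppose that a revision must lower at least three of $K$, $B$, $T$ and $W$. Then every forecast $f\ne p$ leads to every forecast $g$ in five revisions. For every target there are such $f$ and $g$ for which fewer do not suffice.
\end{proposition}
\begin{proof}
The revisions $f_1\to f_2\to f_3\to g$ constructed above also lower $W$. By Proposition~\ref{perturb}(b), choose $f_0$ with $K(f_0)>K(f_1)$ and with $B$, $T$ and $W$ close to their values at $f^{3/4}$. Then $B,T,W$ support $f\to f_0$, and $K,B,T$ support $f_0\to f_1$.

For the lower bound, use the same starting forecasts and the same $g$ as before. After one revision, at least three scores tend to zero. By (ii) and $T\le B$, both $B$ and $T$ do so, as does one of $K$ and $W$. The second revision lowers either $B$ or all of $K,T,W$, so $B\to0$ still holds, by (ii). As before, two further revisions leave $B<\|p\|^2$ eventually.
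\end{proof}

\section{Discussion and Conclusions}\label{disc}
We have examined what happens when disagreements between proper scoring rules are settled by majority. For binary forecasts, the biases found by \citet{machete} place the Brier score between the logarithmic and spherical rules, and it decides their vote. This arrangement does not survive a third outcome. Among the panels considered here, only the balanced ones then avoid cycles, and a balanced panel merely repeats the verdict of its centre. Every other panel can amplify arbitrarily small errors at almost every target.

The results concern the existence of chains among all forecasts. They do not say how often such chains arise within a given model class or development process. Proposition~\ref{main} assumes analytic rules and an odd number of equal votes, and it guarantees only that a fixed neighbourhood of the target is reached. For the standard panel we obtained every forecast, however poor. On the real line, four or five revisions were enough, depending on whether the CRPS votes.

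For forecast evaluation, the consequence is that a record of updates, each improving most of the reported scores, does not establish progress on any of them. This is so even when every rule is strictly proper and every expected score is known exactly. If several rules are to contribute to a decision, one can require them all to improve, or combine them with positive weights fixed in advance. Such a combination is again strictly proper, and its comparisons cannot cycle.

\begin{thebibliography}{99}
\bibitem[Bickel(2007)]{bickel} Bickel, J. E. (2007). Some comparisons among quadratic, spherical, and logarithmic scoring rules. \emph{Decision Analysis} 4, 49--65.
\bibitem[Black(1948)]{black} Black, D. (1948). On the rationale of group decision-making. \emph{Journal of Political Economy} 56, 23--34.
\bibitem[Buchweitz et al.(2025)]{buchweitz} Buchweitz, E., Romano, J. V. and Tibshirani, R. J. (2025). Asymmetric penalties underlie proper loss functions in probabilistic forecasting. arXiv:2505.00937.
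\bibitem[Ehm et al.(2016)]{ehm} Ehm, W., Gneiting, T., Jordan, A. and Kr\"uger, F. (2016). Of quantiles and expectiles: consistent scoring functions, Choquet representations and forecast rankings. \emph{Journal of the Royal Statistical Society B} 78, 505--562.
\bibitem[Feld et al.(1989)]{feld} Feld, S. L., Grofman, B. and Miller, N. R. (1989). Limits on agenda control in spatial voting games. \emph{Mathematical and Computer Modelling} 12, 405--416.
\bibitem[Gneiting and Raftery(2007)]{gneiting} Gneiting, T. and Raftery, A. E. (2007). Strictly proper scoring rules, prediction, and estimation. \emph{Journal of the American Statistical Association} 102, 359--378.
\bibitem[Gordienko et al.(2026)]{gordienko} Gordienko, P., Jansen, C., Rodemann, J. and Schollmeyer, G. (2026). Beyond Arrow: from impossibility to possibility in multi-criteria benchmarking. arXiv:2602.07593.
\bibitem[Grandmont(1978)]{grandmont} Grandmont, J.-M. (1978). Intermediate preferences and the majority rule. \emph{Econometrica} 46, 317--330.
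\bibitem[Machete(2013)]{machete} Machete, R. L. (2013). Contrasting probabilistic scoring rules. \emph{Journal of Statistical Planning and Inference} 143, 1781--1790. Proposition numbers refer to arXiv:1112.4530, version dated May 24, 2012.
\bibitem[McKelvey(1979)]{mckelvey} McKelvey, R. D. (1979). General conditions for global intransitivities in formal voting models. \emph{Econometrica} 47, 1085--1112.
\bibitem[Patton(2020)]{patton} Patton, A. J. (2020). Comparing possibly misspecified forecasts. \emph{Journal of Business and Economic Statistics} 38, 796--809.
\bibitem[Plott(1967)]{plott} Plott, C. R. (1967). A notion of equilibrium and its possibility under majority rule. \emph{American Economic Review} 57, 787--806.
\bibitem[Savage(1971)]{savage} Savage, L. J. (1971). Elicitation of personal probabilities and expectations. \emph{Journal of the American Statistical Association} 66, 783--801.
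\bibitem[Schervish(1989)]{schervish} Schervish, M. J. (1989). A general method for comparing probability assessors. \emph{Annals of Statistics} 17, 1856--1879.
\bibitem[Schofield(1978)]{schofield} Schofield, N. (1978). Instability of simple dynamic games. \emph{Review of Economic Studies} 45, 575--594.
\end{thebibliography}
\end{document}
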